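# Vanishing Cascaded Gaps: Bounded and Sub-Logarithmic Regret for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic regret bounds of Fei and Xu for reinforcement learning with entropic risk require a positive minimal cascaded gap. Gaussian reward noise drives this quantity to zero. We show that regret can then grow *more slowly* than $\log K$, where $K$ is the number of episodes. A decision at step $h$ costs $\Lambda_h(K)$, an explicit integral of lower quantiles of the exponentiated noise accumulated before that step. One efficient algorithm attains this rate on every tabular MDP, with a non-asymptotic bound, and we prove lower bounds of the same order. Under Gaussian noise, only the first decision of an episode incurs logarithmic regret. On time-homogeneous communicating MDPs whose horizon exceeds the number of states, expected regret is bounded. Under Gumbel noise, the optimal rate can be any power $(\log K)^c$ with $0<c<1$, or $\log\log K$.

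## 1 Introduction

Risk-sensitive reinforcement learning (RL) with the entropic risk measure seeks a policy that maximizes

$$V^\pi=\frac1\beta\log \mathbb E_\pi e^{\beta R},$$

where $R$ is the total reward of an episode and $\beta\neq0$. Fei and Xu (2022) showed that sub-optimality for this objective decomposes into *cascaded gaps*. Each is a local gap multiplied by the exponential of $\beta$ times the reward collected so far. For deterministic rewards, they obtained regret logarithmic in the number $K$ of episodes and inversely proportional to $\Delta_{\min}$, the smallest non-zero cascaded gap over all trajectories.

Now add Gaussian noise to the rewards. The optimal policies and the ordinary gaps $V^*-Q^*$ do not change. However, the collected reward becomes unbounded, so the non-zero cascaded gaps have infimum zero at every step after the first. This raises two questions: 1) what is the optimal regret when cascaded gaps vanish in this way, and 2) which property of the noise determines it?

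The answer is that such gaps help the learner. A small local gap makes actions hard to tell apart. A small trajectory factor only makes a wrong action cheap, and the learner sees this factor before acting. A learner must try each plausible alternative about once per doubling of time. Among $2^i$ episodes with noise variance $\sigma^2$, the smallest factor at the second step is roughly $e^{-|\beta|\sigma\sqrt{2i\log2}}$, which is summable in $i$.

Exploiting this in an MDP takes more work. Most episodes must be played without optimism, so an underestimate can persist in a rarely visited state. Moreover, exploration that starts early in an episode is more expensive than exploration that starts late, so it should not be spent resolving small gaps at later steps. We address both issues by raising the level of optimism at random times within an episode.

**Contributions.**

1. We define the *cascade integral* $\Lambda_h(K)$. On every MDP, our algorithm has regret of order $\sum_h\Lambda_h(K)/\Delta_h$ plus a term independent of $K$, where $\Delta_h$ is a gap for step $h$. The bound involves no reachability probabilities (Theorem 1).
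2. We obtain bounded regret on time-homogeneous communicating MDPs. This includes Gaussian multi-armed bandits with at least two pulls per episode, for every $\beta\ne0$ (Theorem 2).
3. We prove instance-wise lower bounds of order $\Lambda_h(K)$, which give an integral test for bounded regret (Theorem 3). For Gaussian noise, we also locate the crossover from logarithmic to bounded regret (Theorem 4).

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, whereas $O$, $\Omega$ and $\Theta$ may hide problem parameters. We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$ and $[b]_\eta=b\,\mathbb I\{b\ge\eta\}$.

## 2 Related Works

Regret of order $\sqrt K$ under entropic risk was established by Fei et al. (2020, 2021) and Liang and Luo (2022), and best-policy identification was studied by Essakine and Vernade (2026). Closest to our work are the gap-dependent bounds of Fei and Xu (2022) and Liang and Luo (2023), which grow at least as fast as $\log K$. For Gaussian entropic bandits with one pull per episode, logarithmic regret is optimal (Ang et al., 2021).

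In risk-neutral problems, $\log K$ is generally unavoidable (Lai and Robbins, 1985; Tirinzoni et al., 2021; Dong and Ma, 2022). Bounded regret becomes possible with additional information, such as free observations (Degenne et al., 2018).

The idea of exploring when mistakes are cheap comes from the opportunistic bandits of Wu et al. (2018), where an external load multiplies the regret. They obtain a smaller coefficient of $\log K$, and bounded regret when the load is exactly zero with positive probability. Wang et al. (2022) give a $\sqrt K$ bound for MDPs with a periodic load. In our problem the multiplier comes from the entropic objective itself. It is never zero, changes within an episode, and depends on earlier actions.

We borrow clipping from Simchowitz and Jamieson (2019) and random confidence widths from Vaswani et al. (2020). Charging mistakes to rare corrective episodes follows the spirit of Agrawal and Goyal (2012).

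## 3 Preliminaries

### 3.1 Episodic MDPs with Noisy Rewards

An MDP has $S$ states, horizon $H$ and a fixed initial state $s_1$. The action sets $\mathcal A_h(s)$ are known and contain at most $A$ actions. Playing $a_h$ in state $s_h$ yields the reward $r_h(s_h,a_h)+\xi_h$ and a state $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$, both of which are observed. The means $r_h\in[0,1]$ and the kernels $P_h$ are unknown.

The noise variables are i.i.d. and independent of all other randomness. Their law is known, has mean zero, and satisfies

$$m:=\mathbb Ee^{\beta\xi}<\infty,\qquad \mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}\quad\text{for }|t|\le1/\sigma .$$

The case $\sigma=0$ is the deterministic-reward model of Fei and Xu.

### 3.2 Risk-Sensitive RL

A policy may randomize and may use everything observed earlier in the episode. It is *Markov* if it uses only the current step and state. The learner, who is not told $K$, selects a policy $\pi^k$ before episode $k$. With $V^*=\sup_\pi V^\pi$, its regret is

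$$\mathcal R(K)=\sum_{k\in[K]}\big(V^*-V^{\pi^k}\big).$$

## 4 Vanishing Cascaded Gaps

### 4.1 Local Gaps and the Cascade Factor

Let $\gamma(x)=e^{\beta(x-1)}$ if $\beta>0$, and $\gamma(x)=e^{\beta x}$ if $\beta<0$. On $[0,1]$, this function is $|\beta|$-Lipschitz with values in $[e^{-|\beta|},1]$. The *cascade factor*

$$X_h=\prod_{i<h}\frac{\gamma(r_i(s_i,a_i)+\xi_i)}{m}$$

is known to the learner on arrival at step $h$. It satisfies

$$e^{-|\beta|H}\,\Xi_h\le X_h\le\Xi_h,\qquad\text{where }\ \Xi_h=\prod_{i<h}\frac{e^{\beta\xi_i}}m\ \text{ and }\ \mathbb E\,\Xi_h=1. \tag{1}$$

Define $(T_hf)(s,a)=\gamma(r_h(s,a))\sum_{s'}P_h(s'\mid s,a)f(s')$ and

$$F^*_{H+1}\equiv1/\beta,\qquad F^*_h(s,a)=(T_hF^*_{h+1})(s,a),\qquad F^*_h(s)=\max_aF_h^*(s,a).$$

For a Markov policy $\mu$, define $F^\mu_h$ in the same way, with $\mu$ in place of the maximum. These functions take values in

$$I_h=\{y/\beta:\ e^{-|\beta|(H+1-h)}\le y\le1\},$$

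an interval of length at most $\bar b:=(1-e^{-|\beta|H})/|\beta|$.

The *local gap* is $g_h(s,a)=F_h^*(s)-F_h^*(s,a)$. The cascaded gap of Fei and Xu, evaluated on the observed rewards, equals $m^He^{|\beta|H}X_h\,g_h(s,a)$. Their Bellman difference identity extends to our setting. For any policy, put $F^\pi=\mathbb E_\pi[X_{H+1}]/\beta$ and $\mathcal L(\pi)=F_1^*(s_1)-F^\pi$.

**Fact 1.** *Every policy satisfies*

$$\mathcal L(\pi)=\mathbb E_\pi\sum_{h\in[H]}X_h\,g_h(s_h,a_h),\qquad \mathcal L(\pi)\le V^*-V^\pi\le e^{|\beta|H}\mathcal L(\pi).$$

*Proof.* Given the history up to $a_h$, the mean of $X_{h+1}F^*_{h+1}(s_{h+1})$ is $X_hF_h^*(s_h,a_h)$. Telescoping gives the identity. Up to an additive constant, $V^\pi=\beta^{-1}\log(\beta F^\pi)$. By (1), $\beta F^\pi\in[e^{-|\beta|H},1]$, so the derivative of this map lies in $[1,e^{|\beta|H}]$. ∎

Let $g_*$ be the smallest positive local gap. We assume that one exists, since otherwise every policy is optimal. Step $h$ *has a choice* if some $\mathcal A_h(s)$ contains two actions. It *has a tie* if some state has two actions with zero gap. Set

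$$\bar g_h=\begin{cases}\infty&\text{if step $h$ has no choice},\\ g_*&\text{if step $h$ has a tie},\\ \min\{g_h(s,a):g_h(s,a)>0\}&\text{otherwise.}\end{cases}$$

Finally, let $\Delta_h=e^{|\beta|H}\bar g_h$ and $\Delta_*=e^{|\beta|H}g_*$. These quantities do not depend on the noise, and $\Delta_*$ is at least the $\Delta_{\min}$ of the noise-free MDP.

### 4.2 The Cascade Integral

For $u\ge1$, define

$$\lambda_h(u)=\inf\{t:\mathbb P(\Xi_h\le t)\ge e^{-u}\},\qquad \Lambda_h(K)=\int_1^{1+\log K}\lambda_h(u)\,du .$$

The function $\lambda_h$ is non-increasing, and

$$\mathbb P(\Xi_h<\lambda_h(u))\le e^{-u}\le\mathbb P(\Xi_h\le\lambda_h(u)).\tag{2}$$

Since $\Xi_1=1$, we have $\Lambda_1(K)=\log K$. In general, $\Lambda_h(K)/\log K$ tends to the essential infimum of $\Xi_h$. Thus $\Lambda_h$ is sub-logarithmic exactly when the cascade factor at step $h$ can be arbitrarily small.

**Fact 2.** *We have $\lambda_h\le2$, and $\Lambda_{h'}(K)\le2+2\Lambda_h(K)$ for $h'\ge h$.*

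*Proof.* A non-negative variable of mean one is at most $2$ with probability at least $1/2$. This gives the first claim. Applied to $\Xi_{h'}/\Xi_h$, which is independent of $\Xi_h$, it gives $\lambda_{h'}(u+1)\le2\lambda_h(u)$. Integrating proves the second claim. ∎

**Fact 3.** *Let $h\ge2$.*

*(a) If $\xi\sim\mathcal N(0,\sigma^2)$, then*

$$\Lambda_h(K)\lesssim\min\Big\{\log K,\ \frac1{(h-1)\beta^2\sigma^2}\Big\}.$$

*(b) Let $\xi$ be a centered Gumbel variable of scale $\theta$, with $\beta\theta<1$. If $\beta<0$, then $\Lambda_h$ is bounded. If $\beta>0$ and $\zeta=(h-1)\beta\theta$, then*

$$\Lambda_h(K)=\begin{cases}\Theta\big((\log K)^{1-\zeta}\big),&\zeta<1,\\ \Theta(\log\log K),&\zeta=1,\\ \Theta(1),&\zeta>1.\end{cases}$$

*Proof.* (a) Let $v=|\beta|\sigma\sqrt{h-1}$, and let $z_u$ be the upper $e^{-u}$-quantile of the standard normal law. For a universal $c>0$ and all $u\ge1$,

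$$\lambda_h(u)=e^{-vz_u-v^2/2},\qquad c\sqrt u\le z_u\le\sqrt{2u}.\tag{3}$$

The claim follows from $\int_0^\infty e^{-cv\sqrt u}\,du=2/(cv)^2$.

(b) Up to a shift, $\xi_i=-\theta\log E_i$ with $E_i$ standard exponential. Hence $\Xi_h$ is proportional to $(\prod_{i<h}E_i)^{-\beta\theta}$. For $\beta>0$, the bounds

$$e^{-(h-1)y}\le\mathbb P\Big(\prod_{i<h}E_i\ge y^{h-1}\Big)\le(h-1)e^{-y}$$

give $\lambda_h(u)=\Theta(u^{-\zeta})$. For $\beta<0$, we have $\lambda_2(u)=O(e^{-|\beta|\theta u})$, and Fact 2 applies. ∎

## 5 Algorithm

At the start of an episode, let $N_h(s,a)$ count the earlier visits to $(h,s,a)$. Let $\widehat P_h$ be the empirical kernel, and let $\widehat r_h$ be the empirical mean reward projected onto $[0,1]$. At unvisited triples, choose any kernel and any mean in $[0,1]$. These estimates define an operator $\widehat T_h$.

We use *levels* of optimism $j\in\{-1,0,1,\dots\}$. Level $-1$ is greedy, with bonus $b_{-1}\equiv0$. Put $d=\bar b+\sigma$. For $j\ge0$, let $q_j=e^{-2^j}$ and $b_j(0)=\bar b$, and for $n\ge1$ let

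$$b_j(n)=\min\Big\{\bar b,\ 2d\sqrt{L_j(n)/n}\Big\},\qquad L_j(n)=2S+\log(HAn^2)+2^{j+3}.$$

Note that $\bar q:=\sum_{j\ge0}q_j<0.53$. Value iteration at level $j$ starts from $U^j_{H+1}\equiv1/\beta$ and computes

$$U_h^j(s,a)=\min\big\{\max I_h,\ (\widehat T_hU^j_{h+1})(s,a)+b_j(N_h(s,a))\big\},\qquad U^j_h(s)=\max_aU^j_h(s,a).$$

These values lie in $I_h$. Let $\mu^j$ be the corresponding greedy policy, with a fixed rule for breaking ties.

We say that level $j$ *challenges* level $\ell$ at $(h,s)$ if

$$j>\ell\qquad\text{and}\qquad\max_{a\ne\mu_h^\ell(s)}U_h^j(s,a)\ge U^\ell_h(s).\tag{4}$$

An empty maximum is $-\infty$. A fixed maximizer in (4) is called the *challenger*.

> **Algorithm 1.** In each episode, update the estimates and set $\ell=-1$. For $h=1,\dots,H$:
>
> 1. Independently draw a level $j$. Each $j\ge0$ has probability $q_j/H$, and $j=-1$ has the remaining probability.
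> 2. If $j$ challenges $\ell$ at $(h,s_h)$ and $X_h\le\lambda_h(2^j)$, then *switch*: play the challenger and set $\ell=j$.
> 3. Otherwise, play $\mu_h^\ell(s_h)$.

High levels are therefore entered only when the cascade factor is small. The algorithm uses neither $K$ nor the gaps. Computing each $U^j$ on demand takes fewer than two value iterations per episode in expectation.

## 6 Main Results

Throughout this section, write

$$\Phi=e^{|\beta|H}d=\frac{e^{|\beta|H}-1}{|\beta|}+\sigma e^{|\beta|H},\qquad\vartheta=S+\log\frac{HA\Phi}{\Delta_*}.$$

### 6.1 Regret Upper Bounds

**Theorem 1.** *For every MDP and every $K$, Algorithm 1 satisfies*

$$\mathbb E[\mathcal R(K)]\lesssim\Phi^2H^2SA\Bigg(\sum_{h\in[H]}\frac{\Lambda_h(K)}{\Delta_h}+\frac{H\vartheta}{\Delta_*}\Bigg).$$

*It also satisfies $\mathbb E[\mathcal R(K)]\lesssim\Phi\sqrt{H^3SAK\,(S+\log(HAK))}$.*

The proof is given in Section 6.3 and Appendix B. Combining the theorem with Fact 3(a) gives the following.

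**Corollary 1.** *Under $\mathcal N(0,\sigma^2)$ noise,*

$$\mathbb E[\mathcal R(K)]\lesssim\Phi^2H^2SA\Bigg(\frac{\log K}{\Delta_1}+\frac1{\Delta_*}\Big(\frac{\log(2H)}{\beta^2\sigma^2}+H\vartheta\Big)\Bigg).$$

*In particular, expected regret is bounded if the first step has no choice.*

The remaining logarithm also disappears when the first decision can be learned later in the episode. An MDP is *time-homogeneous* if $\mathcal A_h$, $r_h$ and $P_h$ do not depend on $h$. It is *communicating* if every state can be reached from every other with positive probability.

**Theorem 2.** *Suppose that $H>S$ and that $\Lambda_{H-S+1}$ is bounded, as it is under Gaussian noise. Then there is a learner with $\sup_K\mathbb E[\mathcal R(K)]<\infty$ on every time-homogeneous communicating MDP.*

The proof is in Appendix B.3. The case $S=1$ is a multi-armed bandit. With Gaussian noise and $H\ge2$, its entropic regret is bounded for every $\beta\ne0$, although the Lai–Robbins bound applies at $\beta=0$.

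**Comparison with existing bounds.** For $\sigma=0$, Theorem 1 gives $\Phi^2H^3SA(\log K+\vartheta)/\Delta_*$. The expected-regret bounds of Fei and Xu have the prefactor $\Phi^2/\Delta_{\min}$, multiplied by either $H^3S^2A\log^2(HSAK)$ or $H^4SA\log(HSAK)$. So the term that grows with $K$ is smaller even in their model. Under Gaussian or Gumbel noise, its order of growth changes at every step after the first.

### 6.2 Regret Lower Bounds

Call a triple $(h,s,a)$ *contested* in an MDP $M$ if $g_h(s,a)>0$ and there is an MDP $M'$, called its *witness*, such that:

- $M'$ differs from $M$ only in $r_h(s,a)$ and $P_h(\cdot\mid s,a)$;
- the optimal value of $M'$ exceeds that of $M$;
- the divergence $\kappa_{h,s,a}=\mathrm{KL}(M\,\|\,M')$ of one observation at this triple is finite.

For Gaussian or Gumbel noise, it suffices that an optimal policy reaches $(h,s)$ with positive probability and that $0<V_h^*(s)-Q_h^*(s,a)<1-r_h(s,a)$. Here $V_h^*$ and $Q_h^*$ are the usual entropic value functions, and a witness is obtained by raising $r_h(s,a)$ to $1$.

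**Theorem 3.** *Let $\mathcal C$ be a set of contested triples of $M$, and let $\alpha\in[0,1)$. If a learner has expected regret $O(K^\alpha)$ on $M$ and on their witnesses, then on $M$,*

$$\mathbb E[\mathcal R(K)]\ge\frac{1-\alpha}{2e^{|\beta|H}}\sum_{(h,s,a)\in\mathcal C}\frac{g_h(s,a)}{\kappa_{h,s,a}}\,\Lambda_h(K)-O(1).$$

*If the learner uses only Markov policies, then $\Lambda_h(K)$ can be replaced by $\log K$.*

Theorems 1 and 3, together with Fact 2, answer the two questions of the introduction.

**Corollary 2.** *Let $h$ be the first step with a choice, and suppose that it contains a contested triple. Among learners with regret $O(K^\alpha)$ on all MDPs for some $\alpha<1$, the optimal order of growth on this MDP is $1+\Lambda_h(K)$. In particular, bounded regret is attainable if and only if*

$$\int_1^\infty\lambda_h(u)\,du<\infty .$$

Thus all the rates in Fact 3(b) are optimal rates. They also show that the sign of $\beta$ can change the order of regret. With $h=2$ and $|\beta|\theta<1$, a risk-averse learner has bounded regret, while a risk-seeking learner incurs order $(\log K)^{1-|\beta|\theta}$.

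The next result shows that the crossover in Fact 3(a) is necessary at finite $K$.

**Theorem 4.** *Let the noise be $\mathcal N(0,\sigma^2)$, and let $2\le h\le H$ satisfy $(h-1)\beta^2\sigma^2\le1$. Let $0<\delta\le\min\{1/2,\sigma,1/|\beta|\}$. There are two MDPs, whose only choice is at step $h$ between two actions with $V^*-Q^*$ gap $\delta$, with the following property. For every learner and every $K\ge e\sigma^2/\delta^2$, on one of them*

$$\mathbb E[\mathcal R(K)]\gtrsim\frac{\sigma^2}\delta\min\Big\{\log\frac{K\delta^2}{\sigma^2},\ \frac1{(h-1)\beta^2\sigma^2}\Big\}.$$

Both lower bounds are proved in Appendix C.

### 6.3 A Charging Framework

No fixed level is optimistic with high enough probability, so we work with the lowest level that is valid for the current data. Let $\iota_k$ be the smallest $j\ge0$ such that, at the start of episode $k$,

$$|(\widehat T_hf-T_hf)(s,a)|\le b_j(N_h(s,a))\quad\text{for all }(h,s,a)\text{ and all }I_{h+1}\text{-valued }f.\tag{5}$$

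Such a level exists because the left side is at most $\bar b$.

Fix thresholds $0<\varepsilon\le\varepsilon_h\le d$, where $h$ ranges over the steps with a choice. Define the following charges along the trajectory of episode $k$:

$$Y^k=\sum_{i\in[H]}[b_{\iota_k}(N_i(s_i,a_i))]_\varepsilon,$$

$$Y^k_{h,j}=\mathbb I\{\text{the last switch is at step $h$, to level $j$}\}\sum_{i\in[H]}[b_j(N_i(s_i,a_i))]_{\varepsilon_h}.$$

Let $\mathbb E_k$ denote expectation given the earlier episodes.

**Lemma 1.** *If $\varepsilon=g_*/(10H)$ and $\varepsilon_h=\bar g_h/(10H)$, then*

$$\mathcal L(\pi^k)\lesssim Hq_{\iota_k}^{-2}\,\mathbb E_kY^k+\sum_{h,j}\lambda_h(2^j)\,\mathbb E_kY^k_{h,j}.$$

*If instead all thresholds equal an arbitrary $\varepsilon\in(0,d]$, the bound holds with an additional term $H\varepsilon$.*

**Lemma 2.** *With $\vartheta_\varepsilon=S+\log(HAd/\varepsilon)$,*

$$\mathbb E\sum_{k\in[K]}q_{\iota_k}^{-2}Y^k\lesssim\frac{HSAd^2\vartheta_\varepsilon}{\varepsilon},\qquad \mathbb E\sum_{k\in[K]}\sum_{j\ge0}\lambda_h(2^j)Y^k_{h,j}\lesssim\frac{HSAd^2(\vartheta_\varepsilon+\Lambda_h(K))}{\varepsilon_h}.$$

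*Proof of Theorem 1.* With the first choice of thresholds, $\vartheta_\varepsilon\lesssim\vartheta$. Combine the lemmas and multiply by $e^{|\beta|H}$, using Fact 1. The first bound follows because $e^{|\beta|H}d^2/\bar g_h=\Phi^2/\Delta_h$.

For the second bound, let $z=S+\log(HAK)$. If $K<HSAz$, use $\mathcal L\le\bar b$. Otherwise, set all thresholds to $\varepsilon=d\sqrt{HSAz/K}$. Since $\Lambda_h(K)\le2\log K$,

$$\mathbb E\sum_k\mathcal L(\pi^k)\lesssim KH\varepsilon+H^2SAd^2z/\varepsilon\lesssim d\sqrt{H^3SAKz}.$$

Fact 1 completes the proof. ∎

## 7 Conclusion

When reward noise makes cascaded gaps arbitrarily small, the factor $\log K$ in gap-dependent regret is replaced, step by step, by the cascade integral. The learner still takes at least logarithmically many sub-optimal actions, but their total cost under the entropic criterion can be finite.

Our rates are sharp in $K$ under the condition of Corollary 2. We have not optimized the polynomial factors or the exponential prefactor, and our algorithms use the law of the noise.

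## Appendix A. Additional Definitions

Fix an episode and the data that precede it. We omit the index $k$ from $\iota_k$, $\mathbb E_k$ and the charges. For a deterministic Markov policy $\mu$ started at $(h,s)$, write

$$D^\mu=F^*_h(s)-F_h^\mu(s),\qquad B_j^\mu=\mathbb E_\mu\Big[\sum_{i\ge h}b_j(N_i(s_i,a_i))\ \Big|\ s_h=s\Big].$$

Let $C^\mu_{j,\eta}$ be the same sum with $[b_j]_\eta$ in place of $b_j$, and abbreviate $C^\mu=C^\mu_{\iota,\varepsilon}$. Then

$$B_j^\mu\le H\eta+C_{j,\eta}^\mu.\tag{6}$$

If $j$ challenges $\ell$ at $(h,s)$, let $c(\ell,j)$ be the policy that plays the challenger there and follows $\mu^j$ afterwards. Finally, define

$$G_h(s,\ell)=\begin{cases}C^{c(\ell,\iota)}&\text{if $\iota$ challenges $\ell$ at $(h,s)$},\\0&\text{otherwise.}\end{cases}$$

## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Lemma 1

Backward induction, using (5) and $0<\gamma(r_h)\le1$, gives the following for every level $\ell$:

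$$U_h^\ell(s)\ge F_h^\mu(s)-B^\mu_\iota\qquad\text{for every }\mu,\tag{7}$$

$$U^\ell_h(s,a)\le F_h^\mu(s)+B_\ell^\mu+B_\iota^\mu\qquad\text{if $\mu$ plays $a$ and then follows }\mu^\ell,\tag{8}$$

$$U_h^\ell(s,a)\ge F_h^*(s,a)\qquad\text{if }\ell\ge\iota.\tag{9}$$

Truncation does not affect (7) or (9), since both $\widehat T_hU^\ell_{h+1}$ and $F_h^*$ take values in $I_h$. We first treat the gap-dependent thresholds.

**Step 1: mistakes at a fixed level.** Suppose that $\mu^\ell_h(s)$ is sub-optimal, and let $a^*$ be optimal at $(h,s)$. Let $\chi$ indicate that $\iota$ challenges $\ell$ there. We claim that

$$D^{\mu^\ell}\le B_\ell^{\mu^\ell}+B_\iota^{\mu^\ell}+3\chi B_\iota^{c(\ell,\iota)}.\tag{10}$$

If $\chi=0$, then either $\ell\ge\iota$ or $U^\ell_h(s)>U_h^\iota(s,a^*)$. In both cases (9) gives $F_h^*(s)\le U_h^\ell(s)$.

If $\chi=1$, let $a$ be the challenger and $c=c(\ell,\iota)$. Since $a^*$ is included in the maximum in (4), inequalities (9), (8) and (7) give

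$$F_h^*(s)\le U^\iota_h(s,a)\le F_h^c(s)+2B_\iota^c\le U_h^\ell(s)+3B_\iota^c.$$

In either case, bounding $U_h^\ell(s)$ by (8) proves (10).

Apply (6) with $\eta=\varepsilon$. The remainder is at most $5H\varepsilon=g_*/2\le D^{\mu^\ell}/2$, so

$$D^{\mu^\ell}\le2C^{\mu^\ell}_{\ell,\varepsilon}+2C^{\mu^\ell}+6G_h(s,\ell).\tag{11}$$

At a state where a policy $\mu$ acts optimally, $D^\mu$ equals $\gamma(r_h)$ times its expected value at the next state. Hence $D^\mu$ is at most its expected value at the first sub-optimal action, taken as zero if there is none. Applying (11) at that time gives, from the initial state,

$$\mathcal L(\mu^{-1})\le2C^{\mu^{-1}}+6\,\mathbb E_{\mu^{-1}}\sum_{i\in[H]}G_i(s_i,-1).\tag{12}$$

**Step 2: the cost of a switch.** Suppose that $j$ challenges $\ell$ at $(h,s)$. Put $c=c(\ell,j)$ and $y=F_h^{\mu^\ell}(s)-F_h^c(s)$. By (7), (4) and (8),

$$y\le B_\iota^{\mu^\ell}+B_\iota^c+B_j^c.\tag{13}$$

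We claim that

$$y^+\le D^{\mu^\ell}+2C^{\mu^\ell}+2C^c+2C^c_{j,\varepsilon_h}+6\,\mathbb E_c\sum_{i>h}G_i(s_i,j).\tag{14}$$

We may assume that $y>0$. Suppose first that at least one of $\mu_h^\ell(s)$ and the challenger is sub-optimal. Then $D^c=D^{\mu^\ell}+y\ge\bar g_h$. Applying (6) to (13) leaves a remainder of at most $3H\varepsilon_h\le(D^{\mu^\ell}+y)/2$. Rearranging gives (14).

If both actions are optimal, then step $h$ has a tie and $\varepsilon_h=\varepsilon$. The first sub-optimal action of $c$ comes after step $h$, when $c$ agrees with $\mu^j$. Apply (11) at that time and use $y\le D^c$. This again gives (14).

**Step 3: adding the switches.** Let $W_{h,j}$ be the event of a switch to level $j$ at step $h$, and let $W_h=\bigcup_jW_{h,j}$. Let $\ell_h$ be the level on arrival at step $h$, and let $y_h$ be the value of $y$ at a switch there.

Let $\pi^{(h)}$ be the episode's policy with switches forbidden from step $h$ on. Then $\pi^{(1)}=\mu^{-1}$, $\pi^{(H+1)}=\pi^k$, and

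$$\mathcal L(\pi^{(h+1)})-\mathcal L(\pi^{(h)})=\mathbb E[\mathbb I_{W_h}X_hy_h].$$

Every $\mathcal L(\pi^{(h)})$ is therefore at most

$$Z:=\mathcal L(\mu^{-1})+\sum_h\mathbb E[\mathbb I_{W_h}X_hy_h^+].$$

We bound $Z$ by inserting (12) and (14).

Dropping the first $h-1$ terms in Fact 1 shows that $\mathbb E[X_hD^{\mu^{\ell_h}}]\le\mathcal L(\pi^{(h)})\le Z$. A switch requires a non-negative draw, which has probability $\bar q/H$ independently of the past. Thus

$$\sum_h\mathbb E[\mathbb I_{W_h}X_hD^{\mu^{\ell_h}}]\le\bar qZ.\tag{15}$$

From any step on, all remaining draws equal $-1$ with probability at least $1-\bar q>1/3$. On that event, the current policy runs to the end. Consequently, $\mathbb E\,C^{\mu^{\ell_h}}\le3\mathbb EY$ for every $h$, and

$$\sum_h\mathbb E[\mathbb I_{W_h}C^{\mu^{\ell_h}}]\le3\mathbb EY,\qquad\sum_h\mathbb E[\mathbb I_{W_h}C^c]\le3\mathbb EY,\qquad\mathbb E[\mathbb I_{W_{h,j}}C^c_{j,\varepsilon_h}]\le3\mathbb EY_{h,j}.\tag{16}$$

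The first inequality again uses the probability $\bar q/H$. The second uses that an episode has at most one last switch.

**Step 4: the terms $G_i$.** It remains to bound

$$\mathcal G:=\mathbb E_{\pi^{(1)}}\sum_iG_i(s_i,-1)+\sum_{h,j}\mathbb E_{\pi^{(h+1)}}\Big[\mathbb I_{W_{h,j}}\sum_{i>h}G_i(s_i,j)\Big].$$

A *record* $\omega$ consists of a path $(s_1,a_1,\dots,s_i)$ and the list of switches $(h,j)$ made before step $i$. We consider only records whose actions and challenges agree with the algorithm. Let $\ell(\omega)$ be the last listed level, or $-1$ if the list is empty.

Let $E_\omega$ be the event that $X_h\le\lambda_h(2^j)$ for every listed switch, with $X_h$ computed along the fixed path. This event depends only on the noise. Define

$$w(\omega)=\mathbb P(E_\omega)\prod_{t<i}P_t(s_{t+1}\mid s_t,a_t)\prod_{(h,j)\text{ listed}}\frac{q_j}H .$$

Expand $\mathcal G$ over records. Each record appears in just one term, determined by its length and last switch, and has probability at most $w(\omega)$ in that term. Hence

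$$\mathcal G\le\sum_\omega w(\omega)\,G_i(s_i,\ell(\omega)).$$

For a record with $G_i(s_i,\ell(\omega))>0$, consider the event that:

- the non-negative draws of the episode are exactly the listed ones, together with level $\iota$ at step $i$;
- the transitions follow the path up to $s_i$;
- the noise lies in $E_\omega\cap\{\Xi_i\le\lambda_i(2^\iota)\}$.

Both noise events are decreasing in the independent variables $\beta\xi_1,\dots,\beta\xi_{i-1}$. By Lemma 5 and (2), the event has probability at least $w(\omega)q_\iota^2/(3H)$.

On this event, the algorithm follows $\omega$ and makes its last switch at step $i$, to level $\iota$. The conditional mean of $Y$ is therefore at least $G_i(s_i,\ell(\omega))$. Distinct records give disjoint events, so

$$\mathcal G\le3Hq_\iota^{-2}\,\mathbb EY.\tag{17}$$

**Step 5: conclusion.** On $W_{h,j}$, we have $X_h\le\lambda_h(2^j)\le2$. Combining (12) and (14)–(17) gives

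$$(1-\bar q)Z\lesssim Hq_\iota^{-2}\,\mathbb EY+\sum_{h,j}\lambda_h(2^j)\,\mathbb EY_{h,j}.$$

This proves the first assertion.

For a common threshold $\varepsilon$, apply (6) to (10) and (13) without absorbing the remainders. Inequalities (12) and (14) then hold with an additional term $5H\varepsilon$. Since $\sum_h\mathbb E[\mathbb I_{W_h}X_h]\le2\bar q$, the same argument proves the second assertion. ∎

### B.2 Proof of Lemma 2

Put $\Sigma_j(\eta)=HSA\sum_{n\ge0}[b_j(n)]_\eta$. Each triple is visited at most once with any given count. Therefore $\Sigma_j(\eta)$ bounds the sum of the clipped level-$j$ bonuses over all episodes.

Let $\iota^*=\sup_k\iota_k$. Grouping episodes by $\iota_k$ and using Lemmas 3 and 4,

$$\mathbb E\sum_kq_{\iota_k}^{-2}Y^k\le\sum_{j\ge0}q_j^{-2}\,\mathbb P(\iota^*\ge j)\,\Sigma_j(\varepsilon)\le e^2\Sigma_0(\varepsilon)+\sum_{j\ge1}q_j^2\,\Sigma_j(\varepsilon)\lesssim\frac{HSAd^2\vartheta_\varepsilon}\varepsilon .$$

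For the second bound, let $j_0=\lceil\log_2\vartheta_\varepsilon\rceil$. Bonuses are non-decreasing in the level, and at most one $Y^k_{h,j}$ is non-zero in each episode. The levels $j\le j_0$ thus contribute at most

$$2\Sigma_{j_0}(\varepsilon_h)\lesssim HSAd^2\vartheta_\varepsilon/\varepsilon_h .$$

A level $j>j_0$ is drawn at step $h$ in some episode with probability at most $\min\{1,Kq_j\}$. By Lemma 4, these levels contribute at most a constant times

$$\frac{HSAd^2}{\varepsilon_h}\sum_{j\ge1}2^j\lambda_h(2^j)\min\{1,Ke^{-2^j}\}.$$

Let $u=1+\log K$. Since $2^j\lambda_h(2^j)\le2\int_{2^{j-1}}^{2^j}\lambda_h$, the terms with $2^j\le u$ sum to at most $2\Lambda_h(K)$. The remaining terms sum to at most

$$\lambda_h(u)\sum_{2^j>u}2^je^{u-2^j}\lesssim u\lambda_h(u)\le2+\Lambda_h(K).\qquad∎$$

### B.3 Proof of Theorem 2

Let $h=H-S+1$ and $t_i=\lambda_h(1+i/4)$ for $i\ge0$. By assumption, $\sum_it_i<\infty$. We can therefore choose non-decreasing integers $1\le f_i\le i+1$ with $f_i\to\infty$ and $\sum_if_it_i<\infty$.

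Block $i$ consists of episodes $2^i,\dots,2^{i+1}-1$. At its start, pool the data over all steps and compute a deterministic Markov policy $\mu_i$ that is optimal for the empirical model. Follow $\mu_i$ throughout the block, with one exception. In the first $f_i$ episodes in which $X_h\le t_i$, act uniformly at random from step $h$ on. Call these *random episodes*.

In block $i$,

$$\mathcal L(\pi^k)\le\bar b\,\mathbb I\{\mu_i\text{ is not optimal}\}+\bar b\,t_i\,\mathbb P(\text{episode $k$ is random}\mid\text{earlier episodes}).$$

The second terms have expected sum at most $\bar b\sum_if_it_i<\infty$. By Fact 1, it remains to show that

$$\sum_i2^i\,\mathbb P(\mu_i\text{ is not optimal})<\infty.\tag{18}$$

In block $i$, the events $\{\Xi_h\le t_i\}$ are independent and imply $X_h\le t_i$. Their expected number is at least $2^ie^{-1-i/4}\ge e^{0.44i-1}$. By Chernoff's bound, for large $i$ the block contains fewer than $f_i$ random episodes with probability at most $\exp(-e^{i/3})$.

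Let $n_i=\sum_{i/2\le l<i}f_l$, so that $n_i/i\to\infty$. For large $i$, at least $n_i$ random episodes precede block $i$, except with probability $i\exp(-e^{i/6})$.

Every state is reachable from every other in at most $S-1$ transitions. Hence each random episode visits any given pair $(s,a)$ with conditional probability at least some $p_0>0$. By Azuma's inequality, the first $n_i$ random episodes supply at least $p_0n_i/2$ samples of every pair, except with probability $e^{-\Omega(n_i)}$.

There are finitely many deterministic Markov policies, and their values are continuous in $(r,P)$. So there is an $\eta>0$ such that $\mu_i$ is optimal whenever all estimates are $\eta$-accurate. By Chernoff's bound and a union bound, the probability that an estimate is inaccurate at some sample size $n\ge p_0n_i/2$ is $e^{-\Omega(n_i)}$. Since $n_i/i\to\infty$, (18) follows. ∎

## Appendix C. Lower Bounds

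Let $M$ and $M'$ differ only at $(h,s,a)$, with divergence $\kappa$. Let $E$ be the event that an episode visits this triple, and define

$$p(\pi)=\mathbb P_\pi(E),\qquad x(\pi)=\mathbb E_\pi[\Xi_h\mathbb I_E].$$

Both quantities are the same in the two models. By (2), for every $u\ge1$,

$$x(\pi)\ge\lambda_h(u)\big(p(\pi)-e^{-u}\big).\tag{19}$$

Write $p_k=\mathbb E_M\,p(\pi^k)$ and $x_k=\mathbb E_M\,x(\pi^k)$. Let $R_n$ and $R'_n$ be the expected regrets after $n$ episodes in the two models.

Suppose that there are $x_0,\rho>0$ such that policies with $x\ge x_0$ have sub-optimality at least $\rho$ in $M$, while all other policies have sub-optimality at least $\rho$ in $M'$. Apply Lemma 6 to the event that $x(\pi^k)\ge x_0$ in at least half of the first $n$ episodes. By the chain rule, the divergence between the two laws of these episodes is $\kappa\sum_{k\le n}p_k$. We obtain

$$\kappa\sum_{k\le n}p_k\ge\log\frac{n\rho}{4(R_n+R_n')}.\tag{20}$$

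### C.1 Proof of Theorem 3

Fix a contested triple and its witness $M'$. By Fact 1 and (1),

$$\mathcal L_M(\pi)\ge e^{-|\beta|H}g_h(s,a)\,x(\pi).$$

Couple the two models so that they share all noise variables and have the same trajectory unless $E$ occurs. On $E$, their values of $X_{H+1}$ differ by at most $(1-e^{-|\beta|H})\Xi_{H+1}$. Since $E$ is determined before $\xi_h$ is drawn, their values of $F^\pi$ differ by at most $\bar b\,x(\pi)$. Therefore

$$\mathcal L_{M'}(\pi)\ge\rho_0-\bar b\,x(\pi),$$

where $\rho_0>0$ is the difference between the two values of $F_1^*(s_1)$. Thus (20) applies with $x_0=\rho_0/(2\bar b)$ and some $\rho>0$.

Let $c=(1-\alpha)/\kappa$. Since $R_n+R'_n=O(n^\alpha)$, there is a constant $C\ge0$ such that

$$\sum_{k\le n}(p_k-c/k)\ge-C\qquad\text{for all }n.\tag{21}$$

The weights $w_k=\lambda_h(1+2\log k)$ are non-increasing and at most $2$. Summation by parts in (21) gives $\sum_{k\le K}w_k(p_k-c/k)\ge-2C$. Using (19) with $u=1+2\log k$,

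$$\sum_{k\le K}x_k\ge c\sum_{k\le K}\frac{w_k}k-O(1)\ge\frac c2\int_1^{1+2\log K}\lambda_h(u)\,du-O(1)\ge\frac c2\Lambda_h(K)-O(1).$$

Distinct triples contribute distinct non-negative terms in Fact 1. Summing over $\mathcal C$ proves the first claim.

Under a Markov policy, $E$ is independent of the episode's noise, so $x(\pi)=p(\pi)$. The second claim then follows directly from (21). ∎

### C.2 Proof of Theorem 4

Take a single state, with one action at every step other than $h$. At step $h$, the two actions have means $(\frac12,\frac12-\delta)$ in $M$ and $(\frac12,\frac12+\delta)$ in $M'$. Define $p$ and $x$ for the second action.

In $M$, since $|\beta|\delta\le1$,

$$V^*-V^\pi=-\frac1\beta\log\big(1-x+xe^{-\beta\delta}\big)\ge\frac{x\delta}2 .$$

In the same way, $V^*-V^\pi\ge(1-x)\delta/2$ in $M'$. Hence (20) applies with $x_0=1/2$, $\rho=\delta/4$ and $\kappa=2/n_0$, where $n_0=\sigma^2/\delta^2\ge1$.

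Let $v^2=(h-1)\beta^2\sigma^2$ and $L=\min\{\log(K/n_0),v^{-2}\}\ge1$. Put $n=\lfloor n_0e^L\rfloor$, so that $n_0e^L/2\le n\le K$. If $R_n+R_n'>n_0\delta L/32$, we are done. Otherwise, (20) gives

$$\sum_{k\le n}p_k\ge\frac{n_0}2(L-\log L)\ge\frac{n_0L}4 .$$

Apply (19) with $u=L+3$. We have $ne^{-u}\le n_0L/8$. Also, $v^2u\le4$, so (3) gives $\lambda_h(u)\ge e^{-\sqrt8-1/2}$. Therefore

$$R_n\ge\frac\delta2\sum_{k\le n}x_k\gtrsim n_0\delta L=\frac{\sigma^2L}\delta.\qquad∎$$

## Appendix D. Auxiliary Lemmas

**Lemma 3.** *For $j\ge1$, we have $\mathbb P(\sup_k\iota_k\ge j)\le q_j^4$.*

*Proof.* The left side of (5) is at most

$$\min\big\{\bar b,\ |\widehat r_h-r_h|+\bar b\,\mathrm{TV}(\widehat P_h,P_h)\big\}.$$

Fix a level $i\ge0$, a triple and a sample size $n\ge1$, and write $L=L_i(n)$. If $L>n/4$, then $b_i(n)=\bar b$ and the inequality in (5) holds.

Otherwise, Chernoff's bound with $t=\sqrt{2L/n}/\sigma$ gives $|\widehat r_h-r_h|\le\sigma\sqrt{2L/n}$, except with probability $2e^{-L}$. This is trivial when $\sigma=0$. Hoeffding's inequality over all subsets of states gives $\mathrm{TV}\le\sqrt{L/n}$, except with probability $2^Se^{-2L}$. These two bounds imply the inequality in (5).

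By a union bound, level $i$ ever fails with probability at most

$$HSA\,2^{S+1}\sum_{n\ge1}e^{-L_i(n)}\le e^{-2^{i+3}}.$$

If $\iota_k\ge j$ for some $k$, then level $j-1$ fails. This has probability at most $e^{-2^{j+2}}=q_j^4$. ∎

**Lemma 4.** *For $0<\eta\le d$ and $j\ge0$,*

$$\sum_{n\ge0}[b_j(n)]_\eta\lesssim\frac{d^2z}\eta,\qquad\text{where }z=S+\log(HAd/\eta)+2^j.$$

*Proof.* Put $a=4d^2/\eta^2$. If $n\ge1$ and $b_j(n)\ge\eta$, then $n\le aL_j(n)$. The inequality $\log n\le n/(4a)+\log(4a)$ then gives $n\lesssim az$, and hence $L_j(n)\lesssim z$. Summing $2d\sqrt{L_j(n)/n}$ over these $n$ and adding $b_j(0)\le d$ proves the claim. ∎

**Lemma 5** (Harris, 1960). *If $E$ and $E'$ are coordinate-wise decreasing events of finitely many independent real random variables, then $\mathbb P(E\cap E')\ge\mathbb P(E)\,\mathbb P(E')$.*

**Lemma 6** (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2). *For probability measures $\mathbb P$ and $\mathbb P'$ and any event $E$,*

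$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
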